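\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Es}{\mathbb{E}}
\newcommand{\Rs}{\mathbb{R}}
\newcommand{\Zs}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{On the Necessity of Gaussian Signals for the Kullback--Leibler Robustness of the Bayes Estimator in Injective Gaussian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the nominal statistics of a signal and its observations are Gaussian, the nominal Bayes estimator is minimax for the mean square error over every Kullback--Leibler ball. We prove a converse. Let an integrable signal, with values in a separable Hilbert space, be observed through a bounded injective linear map in white Gaussian noise. If the nominal Bayes estimator is minimax, with finite risk, for one positive tolerance, then the signal is Gaussian. The same holds if it is optimal, with finite cost, for one positive risk-sensitivity parameter. In the dynamic case we consider nonconstant bounded stationary Markov signals, with transition density bounded above and below, in white Gaussian noise. Their Bayes smoother is not minimax for any positive bound on the divergence rate. Finally, in the static case the worst-case error of the Bayes estimator is at most four times the minimax value. A binary signal shows that this constant is sharp at every tolerance.

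\medskip
Keywords: Robust estimation, minimax problem, Kullback--Leibler divergence, risk-sensitive estimation, characterization of the Gaussian law.
\end{abstract}

\section{Introduction}

Suppose that a signal has to be recovered from noisy data and that its statistical model is only approximately correct. A standard safeguard is to surround the nominal model with a {\em Kullback--Leibler} ball of radius $c$ and to minimize the largest mean square error over that ball \cite{HS}. Levy and Nikoukhah \cite{LN} found that, for a Gaussian nominal model, this safeguard leaves the estimator unchanged: the nominal {\em Bayes} estimator is minimax for every $c$; see also \cite{FDP}. Zorzi \cite{Z} extended this conclusion to the $\tau$ divergence family, whose member $\tau=0$ is the Kullback--Leibler divergence, for both static estimation and noncausal {\em Wiener} filtering. In these results the center of the ball is always Gaussian. It is natural to ask which other centers are allowed. The known proofs do not settle this, and a posterior which is symmetric about its mean would serve equally well.

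In this paper we show that, for a signal observed through an injective linear map in white Gaussian noise, no other center is allowed. If the Bayes estimator is minimax with finite risk for a single $c>0$, then the signal is Gaussian. The signal may be infinite dimensional, which covers smoothing in continuous time on a finite interval. We assume that it has a mean, but we assume neither a density nor any particular form of the estimator. We then treat stationary signals under a bound on the divergence rate. For nonconstant bounded Markov signals with transition density bounded above and below, the Bayes smoother can be strictly improved at every tolerance. We also determine how much the Bayes estimator can lose in the static problem: the sharp factor is four, for each $c>0$.

The closest earlier results are of three kinds. First, the conditional mean is known to minimize exponential moments of the squared error when the posterior is Gaussian, see \cite{Mer}, and risk-sensitive smoothers for hidden Markov models were derived in \cite{DM}. Second, there are characterizations of the Gaussian prior in Gaussian noise. Linearity of the conditional mean is a classical one \cite{DY}. In the scalar case, Barnes, Dytso, Liu and Poor \cite{BDLP} show that linearity of the conditional median is another, and that symmetry of the posteriors is a third. They also find non-Gaussian priors with a linear optimal estimator for the $L^p$ loss, $p>2$, so the answer to such questions depends on the loss. Our hypothesis gives neither linearity nor symmetry at the outset. It only says that two unknown nonlinear estimators agree. Third, K.~Liu \cite{Liu} asks whether the proximal maps of one penalty can reproduce the posterior means at two noise levels. That work shows, among other things, that an arbitrary prior on $\Rs^d$ is Gaussian if this happens for an accumulating set of noise variances. In finite dimension Liu's question leads to the same kind of identity as ours, between a Gaussian convolution and a {\em Moreau} envelope. Our main tool, Proposition \ref{prop_rigid}, uses a single identity, holds in Hilbert space, and does not need the convolution structure. To our knowledge, the minimax converses proved here are new.

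Section \ref{sec_ball} introduces the uncertainty ball and recalls its link with risk-sensitive estimation. The static converse is in Section \ref{sec_static} and the dynamic one in Section \ref{sec_dyn}. Section \ref{sec_binary} studies the size of the loss, and Section \ref{sec_concl} concludes. The proofs are collected in the Appendix.

Throughout, $\Hc$ is a real separable Hilbert space, possibly finite dimensional, with inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. A random element $x$ of $\Hc$ is Gaussian if $\ip{u}{x}$ is Gaussian for every $u\in\Hc$; constants count as Gaussian. The adjoint of $H$ is $H^*$, the imaginary unit is $j$, $r_+=\max\{r,0\}$, and $\osc V=\sup V-\inf V$. We write $\mu\propto h\nu$ when $\mu$ is the probability measure with density proportional to $h$ with respect to $\nu$.

\section{Kullback--Leibler Balls about General Statistics}\label{sec_ball}

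Let $x\in\Hc$ be the signal and let $y$ be an observation with values in a Polish space. Their nominal joint law is $f$, and we always assume $\Es_f\|x\|<\infty$. The nominal Bayes estimator is
\[ g^\circ(y)=\Es_f[x\mid y]. \]
Let $\Dc(\tilde f\|f)=\int\log(d\tilde f/df)\,d\tilde f$, with value $\infty$ if $\tilde f$ is not absolutely continuous with respect to $f$. For Gaussian laws, $2\Dc$ is the divergence with $\tau=0$ in \cite{Z}. Given a tolerance $c>0$, the actual law $\tilde f$ belongs to
\[ \Bc=\{\tilde f \hbox{ s.t. } \Dc(\tilde f\|f)\le c\}. \]
An estimator is any Borel function $g$ of $y$ with values in $\Hc$. Its worst-case error and the minimax value are
\[ R_c(g)=\sup_{\tilde f\in\Bc}\Es_{\tilde f}\|x-g(y)\|^2,\qquad R_c^\star=\inf_g R_c(g). \]
Its risk-sensitive cost with parameter $\theta>0$ is
\[ Z_\theta(g)=\Es_f\exp\big(\theta\|x-g(y)\|^2\big). \]
The following duality is standard \cite{HS,AJ}. We include a proof because the loss is unbounded and a least favorable law need not exist.

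\begin{proposition}\label{prop_dual}
For every estimator $g$,
\begin{equation}\label{dual}
R_c(g)=\inf_{\theta>0}\frac{c+\log Z_\theta(g)}{\theta}.
\end{equation}
If $R_c(g)<\infty$, then either the infimum is attained or $R_c(g)$ is the essential supremum of $\|x-g(y)\|^2$ under $f$. Moreover, $R_{c'}(g)\le (c'/c)R_c(g)$ for $c'\ge c$.
\end{proposition}

\section{Robust Static Estimation}\label{sec_static}

The nominal model has $n\le\infty$ scalar observations
\begin{equation}\label{model}
y_k=(Hx)_k+v_k .
\end{equation}
Here $H$ is a bounded injective linear map from $\Hc$ to $\Rs^n$, or to $\ell^2$ if $n=\infty$. The $v_k$ are independent standard Gaussian variables, independent of $x$. The law of $x$ is arbitrary, subject to $\Es_f\|x\|<\infty$.

\begin{theorem}\label{thm_static}
For the nominal model (\ref{model}) the following are equivalent:
\begin{itemize}
\item[(a)] $R_c(g^\circ)=R_c^\star<\infty$ for some $c>0$;
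\item[(b)] $Z_\theta(g^\circ)=\inf_g Z_\theta(g)<\infty$ for some $\theta>0$;
\item[(c)] $x$ is Gaussian;
\item[(d)] $R_c(g^\circ)=R_c^\star<\infty$ for every $c>0$.
\end{itemize}
\end{theorem}

The implication (c)$\Rightarrow$(d) is, in finite dimension, the result of \cite{LN}. The new implications are those leading to (c). If $\dim\Hc<\infty$, then $R_c^\star$ is automatically finite, because a left inverse of $H$ gives an estimator with Gaussian error. In that case $R_c(g^\circ)>R_c^\star$ for every non-Gaussian signal and every $c>0$. With $\Hc=L^2[0,T]$ and $H$ the expansion in an orthonormal basis, (\ref{model}) is the model $dy=x\,dt+dW$. Thus the fixed-interval Bayes smoother is minimax with finite risk exactly when $x$ is a Gaussian process.

\begin{remark}
Neither assumption on the channel can be removed. By (\ref{dual}) and convexity, $g^\circ$ is minimax for all $c$ whenever the posteriors are symmetric about their means. This happens for $y=x+v$ when $x$ and $v$ are independent with the same bounded law. It also happens if we append to a Gaussian signal an unobserved component which is an independent symmetric random sign.
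\end{remark}

\begin{remark}
For $\tau>0$ the divergence of \cite{Z} is defined only between Gaussian laws. One can extend its ball, in finite dimension and with nonsingular nominal covariance, by admitting all laws whose first two moments satisfy the constraint. The converse is then easy. The saddle point of \cite[Theorem 3.1]{Z} remains a saddle point, so every minimax estimator is affine almost everywhere. In (\ref{model}), an affine conditional mean forces a Gaussian signal. This shortcut is not available for $\Bc$, where minimax estimators are in general nonlinear.
\end{remark}

The proof of Theorem \ref{thm_static} shows that, under (b), the cumulant generating function of a posterior is the Moreau envelope of another cumulant generating function, up to a constant. The next result excludes this outside the Gaussian case. We state it in a form that also applies to stationary signals, whose paths are not square summable.

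\begin{definition}
A function $\psi:\Hc\to\Rs$ is a cumulant function if it is bounded on bounded sets and $\psi(t)=\log\Es\, e^{X(t)}$ for a family of real random variables $X(t)$ depending linearly on $t\in\Hc$.
\end{definition}

Such a function is smooth and convex; see Appendix \ref{app_rigid}.

\begin{proposition}\label{prop_rigid}
Let $\psi$ and $\chi$ be cumulant functions, with $\nabla\psi$ Lipschitz. For $\sigma>0$ put
\begin{equation}\label{defF}
F(t,a)=\chi(t-\sigma a)+\frac{\sigma}{2}\|a\|^2-\psi(t).
\end{equation}
Suppose that there are $\kappa\in\Rs$ and $\delta>0$ such that, for all $t\in\Hc$,
\begin{equation}\label{hypF}
F(t,\nabla\psi(t))=\kappa,\qquad F(t,a)\le\kappa+1\ \hbox{ if }\ \|a-\nabla\psi(t)\|\le\delta .
\end{equation}
Then all the variables $X(t)$ associated with $\psi$ are Gaussian.
\end{proposition}

The idea is to continue the identity in (\ref{hypF}) to complex arguments. This gives a {\em Hamilton--Jacobi} inequality for the modulus of the {\em Laplace} transform. A maximum principle then shows that the transform has no zeros.

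\section{Noncausal Robust Filtering}\label{sec_dyn}

Let $x_k$, $k\in\Zs$, be a real stationary Markov chain. We assume that its marginal law $\omega$ has compact support $A$ of diameter $\Delta>0$, and that it has a transition density with respect to $\omega$ such that
\begin{equation}\label{doeblin}
p_0\le p(a,a')\le 1/p_0,\qquad a,a'\in A,
\end{equation}
for some $p_0\in(0,1)$. This includes all nonconstant bounded i.i.d.\ signals, and all chains on two or more but finitely many real values with positive transition probabilities. The observations are $y_k=x_k+v_k$, where $v$ is standard white Gaussian noise independent of $x$.

Let $f$ be the nominal law of $(x,y)$, and let a subscript $N$ denote the marginal on times $1,\dots,N$. The actual law is stationary and satisfies
\[ \Sc(\tilde f\|f):=\limsup_{N\to\infty}\frac1N\Dc(\tilde f_N\|f_N)\le c . \]
This is the counterpart, for general processes, of the {\em Itakura--Saito} constraint in \cite{Z}. A noncausal filter is a Borel map $g:\Rs^\Zs\to\Rs$ which estimates $x_0$. Applying it to the shifted record gives the estimate $g_k(y)$ of $x_k$. Its worst-case error is
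\[ \bar R_c(g)=\sup\big\{\Es_{\tilde f}|x_0-g(y)|^2 \hbox{ s.t. } \tilde f \hbox{ stationary},\ \Sc(\tilde f\|f)\le c\big\}. \]
The actual law may be singular with respect to $f$, so the Bayes smoother has to be specified on every record. We take
\begin{equation}\label{smoother}
g^\circ(y)=\lim_{N\to\infty}\Es_f[x_0\mid y_{-N},\dots,y_N],
\end{equation}
with the right-hand side computed by the Bayes formula. The limit is uniform in $y$, and it is continuous in the product topology.

\begin{theorem}\label{thm_dyn}
Under the above assumptions, for every $c>0$ there is a bounded continuous noncausal filter $g$ such that $\bar R_c(g)<\bar R_c(g^\circ)$.
\end{theorem}

Hence the robustness of the noncausal Wiener filter is not shared by the forward-backward smoother of any of these hidden Markov models. The theorem does not follow by applying Theorem \ref{thm_static} to finite records, because the gain could be $o(N)$. Instead, we apply Proposition \ref{prop_rigid} on $\ell^2(\Zs)$ to find a finite pattern of observations on which the smoother can be improved. We then show that this pattern occurs with positive frequency under the exponentially tilted law.

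\section{Study of a Binary Signal}\label{sec_binary}

We now measure the gap between $R_c(g^\circ)$ and $R_c^\star$. The upper bound below is the usual centering inequality adapted to the ball $\Bc$. The point of the theorem is that it is sharp within the scalar model (\ref{model}), however small the tolerance.

\begin{theorem}\label{thm_four}
Let $c>0$. For every nominal law as in Section \ref{sec_ball},
\[ R_c(g^\circ)\le4R_c^\star . \]
If $y=x+v$, where $x=\pm a$ with equal probabilities and $v$ is an independent standard Gaussian variable, then
\[ \lim_{a\to\infty}R_c(g^\circ)=8c,\qquad \lim_{a\to\infty}R_c^\star=2c . \]
\end{theorem}

In this example $g^\circ(y)=a\tanh(ay)$ is almost a hard decision. A noise value of size about $a$ therefore produces an error of size $2a$. The better estimator interpolates linearly between the two signal levels, so that the same noise value produces an error of size about $a$.

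\section{Conclusions}\label{sec_concl}

The divergence in the Gaussian robustness theorem can be varied, as shown in \cite{Z}. We have shown that the Gaussian signal cannot, for the Kullback--Leibler ball and injective observations in white Gaussian noise: minimaxity of the Bayes estimator at one tolerance, with finite risk, characterizes it. For general static models the Bayes estimator is minimax up to a sharp factor of four. In the stationary case we proved strict suboptimality for the Markov signals of Section \ref{sec_dyn}. We have not obtained a characterization among all stationary signals.

\section*{Appendix}
\appendix

\section{Proof of Proposition \ref{prop_dual}}

Let $\ell=\|x-g(y)\|^2$. The last assertion follows by mixing $\tilde f$ with $f$, with weights $c/c'$ and $1-c/c'$, since $\Dc(\cdot\|f)$ is convex. The entropy inequality $\theta\Es_{\tilde f}\ell\le\Dc(\tilde f\|f)+\log Z_\theta(g)$ gives ``$\le$'' in (\ref{dual}).

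Assume $R_c(g)<\infty$. Then $b\mapsto R_b(g)$ is finite, concave and nondecreasing on $[0,\infty)$. It has a supergradient $\lambda\ge0$ at $c$, so
\[ \Es_{\tilde f}\ell-\lambda\Dc(\tilde f\|f)\le R_c(g)-\lambda c\qquad\hbox{whenever }\Dc(\tilde f\|f)<\infty . \]
If $\lambda>0$, take $\tilde f\propto\exp(\min\{\ell,r\}/\lambda)f$ and let $r\to\infty$. We get $\lambda c+\lambda\log Z_{1/\lambda}(g)\le R_c(g)$, so (\ref{dual}) holds and the infimum is attained. If $\lambda=0$, conditioning $f$ on the events $\{\ell>r\}$ of positive probability shows that $R_c(g)$ is the essential supremum of $\ell$. This is also the limit, as $\theta\to\infty$, of the quotient in (\ref{dual}). \qed

\section{Proof of Proposition \ref{prop_rigid}}\label{app_rigid}

On the complexification of $\Hc$ define $L(t+j\eta)=\Es\,e^{X(t)+jX(\eta)}$. This function is holomorphic on each complex line, and $|L(z)|\le e^{\psi(\re z)}$. Being locally bounded, it is Fr\'echet holomorphic, and so is its gradient \cite{Muj}. In particular $\psi$ is smooth, and $\ip{u}{\nabla^2\psi(t)u}$ is the variance of $X(u)$ under the law tilted by $e^{X(t)}$. Let $M$ be the function associated in the same way with $\chi$. We extend $\ip{\cdot}{\cdot}$ bilinearly, without conjugation.

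\medskip
\textbf{Step 1: a differential inequality.} Where $L(z)\ne0$, let $w=\nabla L(z)/L(z)$. For real $z$, the first condition in (\ref{hypF}) reads
\begin{equation}\label{complex}
M(z-\sigma w)\exp\Big(\frac\sigma2\ip{w}{w}\Big)=e^\kappa L(z).
\end{equation}
Restrict both sides to $z=t+\zeta\eta$, with $t,\eta\in\Hc$. They are holomorphic in $\zeta$ outside the discrete set of zeros of $L(t+\zeta\eta)$. That domain is connected and contains $\Rs$. Hence (\ref{complex}) holds whenever $L(z)\neq0$. Taking moduli and using $|M(s)|\le e^{\chi(\re s)}$, we obtain, with $t=\re z$,
\begin{equation}\label{modulus}
\frac\sigma2\|\im w\|^2\le\psi(t)-\log|L(z)|+F(t,\re w)-\kappa .
\end{equation}
Fix a unit vector $u\in\Hc$. For $r\ge0$ let
\[ U(t,r)=1+\psi(t)-\log|L(t+jru)|\in[1,\infty]. \]
Where $U$ is finite it is smooth, with $\nabla_tU=\nabla\psi(t)-\re w$ and $\partial_rU=\ip{\im w}{u}$. If $\|\nabla_tU\|\le\delta$, then (\ref{hypF}) and (\ref{modulus}) give $\frac\sigma2(\partial_rU)^2\le U$. Thus, with $\beta=(2\sigma)^{-1/2}$,
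\begin{equation}\label{HJ}
\|\nabla_tU\|\le\delta\quad\Longrightarrow\quad|\partial_r\sqrt U|\le\beta .
\end{equation}

\textbf{Step 2: $L$ has no zeros.} This step is in the spirit of the comparison arguments of \cite{CL}. Let $C$ be a Lipschitz constant of $\nabla\psi$. The ratio $|L(t+jru)|/L(t)$ is the modulus of the characteristic function, at $r$, of a variable with variance at most $C$. It is therefore $\sqrt C$-Lipschitz in $r$, and so is
\[ \iota(r)=\inf_{t\in\Hc}|L(t+jru)|/L(t). \]
We have $\iota(0)=1$. Suppose that $\iota$ has a first positive zero $r_1$, and fix $r_0\in(0,r_1)$. On $\Hc\times[0,r_0]$ the function $U$ is bounded. We claim that $G=\sqrt U-2\beta r$ is at most $1$ there.

Suppose that $\sup G>1$. {\em Ekeland}'s principle \cite{Eke} applies to any continuous function bounded above on a complete metric space. For each $\varepsilon>0$ it gives a point $\xi=(t,r)$ such that
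\[ G(\xi)\ge\sup G-\varepsilon,\qquad G(\xi')\le G(\xi)+\varepsilon\|\xi'-\xi\|\quad\hbox{for all }\xi'\in\Hc\times[0,r_0]. \]
For small $\varepsilon$ we have $r>0$, because $G(t,0)=1$. Consequently $\|\nabla_tG(\xi)\|\le\varepsilon$ and $\partial_rG(\xi)\ge-\varepsilon$. Since $U$ is bounded, $\|\nabla_tU(\xi)\|\le2\varepsilon\sqrt{U(\xi)}\le\delta$ for small $\varepsilon$. Then (\ref{HJ}) gives $\partial_rG(\xi)\le-\beta$, which is impossible for $\varepsilon<\beta$. This proves the claim.

It follows that $\iota(r)\ge\exp(1-(1+2\beta r_1)^2)$ for all $r\in[0,r_1)$, contradicting $\iota(r_1)=0$. Since $u$ was arbitrary, $L$ has no zeros.

\medskip
\textbf{Step 3: conclusion.} We finish as in the classical proof of {\em Cram\'er}'s theorem. The entire function $\zeta\mapsto L(\zeta u)$ has no zeros. It has order at most two, because $\nabla\psi$ is Lipschitz. By {\em Hadamard}'s factorization theorem it is the exponential of a polynomial of degree at most two. Hence $X(u)$ is Gaussian. \qed

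\section{Proof of Theorem \ref{thm_static}}

Let $f_x$ and $f_v$ be the laws of $x$ and $v$. The series $\Lambda(x,y)=\sum_k(Hx)_ky_k$ converges for $f_x\otimes f_v$-almost every $(x,y)$. By the {\em Cameron--Martin} formula \cite{Bog}, $f$ has density $\exp(\Lambda-\frac12\|Hx\|^2)$ with respect to $f_x\otimes f_v$. Hence the law of $y$ is equivalent to $f_v$, and the posterior is
\begin{equation}\label{post}
\mu_y\propto\exp\big(\Lambda(x,y)-\tfrac12\|Hx\|^2\big)f_x .
\end{equation}
For a measure $\mu$ write $\mu^t\propto e^{\ip{t}{x}}\mu$. If $q$ is a finitely supported rational sequence, then $\mu_{y+q}=\mu_y^{H^*q}$, and translation by $q$ preserves $f_v$-null sets. The countable set $T$ of these vectors $H^*q$ is dense in $\Hc$, because $H$ is injective. We will use the following consequence.

\begin{itemize}
\item[(P)] If almost every posterior has a given property, we can fix $y$ such that (\ref{post}) holds and, with $\mu=\mu_y$, every $\mu^t$, $t\in T$, has that property.
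\end{itemize}
We denote the mean of $\mu^t$ by $m(t)$. The implication (d)$\Rightarrow$(a) is trivial.

\medskip
\textbf{(c)$\Rightarrow$(d).} The error $x-g^\circ(y)$ is centered Gaussian and independent of $y$. By symmetry and convexity, $Z_\theta(g)\ge Z_\theta(g^\circ)$ for all $g$ and $\theta$. By {\em Fernique}'s theorem \cite{Bog}, $Z_\theta(g^\circ)<\infty$ for small $\theta$. Now apply (\ref{dual}).

\medskip
\textbf{(a)$\Rightarrow$(b).} If the infimum (\ref{dual}) for $g^\circ$ is attained at $\theta$, then for every $g$
\[ c+\log Z_\theta(g^\circ)=\theta R_c(g^\circ)\le\theta R_c(g)\le c+\log Z_\theta(g), \]
which is (b). Otherwise $R_c(g^\circ)=r^2$ is the essential supremum of the squared error. All posteriors have the same support $S$ as $f_x$. By (P), $S$ lies in the closed ball of radius $r$ about $m(t)$ for every $t\in T$. In particular $S$ is bounded, so $m$ is continuous and the same is true for all $t\in\Hc$. For a unit vector $u$, $\ip{m(su)}{u}\to\sup_{x\in S}\ip{x}{u}$ as $s\to\infty$. It follows that $S$ has diameter at most $r$. Thus, for $x'\in S$,
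\[ \|x'-\Es_fx\|^2=\Es_f\|x'-x\|^2-\Es_f\|x-\Es_fx\|^2\le r^2-\Es_f\|x-\Es_fx\|^2 . \]
The constant estimator $\Es_fx$ cannot do better than $g^\circ$, so $x$ is constant. Then (b) holds trivially.

\medskip
\textbf{(b)$\Rightarrow$(c).} We proceed in three steps.

\smallskip
{\em Step 1: a Moreau identity.} For almost every $y$, the function $a\mapsto\int e^{\theta\|x-a\|^2}d\mu_y$ has a finite minimum at $g^\circ(y)$. Indeed, the pairs $(y,a)$ at which it is strictly smaller form a Borel set. If the projection of this set had positive measure, the {\em Jankov--von Neumann} selection theorem, followed by a change on a null set, would give a Borel $g$ with $Z_\theta(g)<Z_\theta(g^\circ)$.

Choose $\mu$ by (P), put $\sigma=2\theta$, and define
\[ \psi(t)=\log\int e^{\ip{t}{x}}d\mu,\qquad\chi(s)=\log\int e^{\ip{s}{x}+\theta\|x\|^2}d\mu . \]
Since $\int e^{\theta\|x-m(0)\|^2}d\mu<\infty$, $\psi$ is a cumulant function and $\nabla\psi=m$. The function $\chi$ is convex, lower semicontinuous by Fatou's lemma, and finite at $-\sigma m(0)$. At this stage it may take the value $\infty$. With $F$ as in (\ref{defF}),
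\begin{equation}\label{Fint}
F(t,a)=\log\int e^{\theta\|x-a\|^2}d\mu^t .
\end{equation}
Consider the Moreau envelope
\[ \chi_\sigma(t)=\min_s\Big\{\chi(s)+\frac{\|t-s\|^2}{2\sigma}\Big\}. \]
For a proper lower semicontinuous convex $\chi$, the minimizer $s(t)$ is unique, and $\chi_\sigma$ is differentiable with $1/\sigma$-Lipschitz gradient $(t-s(t))/\sigma$ \cite[Chapter 12]{BC}. Substituting $s=t-\sigma a$ shows that $\nabla\chi_\sigma(t)$ is the unique minimizer of $F(t,\cdot)$. Hence $\nabla\chi_\sigma=\nabla\psi$ on $T$, and by continuity on $\Hc$. Therefore $\nabla\psi$ is Lipschitz and, for some constant $\kappa$,
\begin{equation}\label{moreau}
\chi_\sigma=\psi+\kappa,\qquad F(t,m(t))=\min_aF(t,a)=\kappa\quad\hbox{for all }t\in\Hc .
\end{equation}

{\em Step 2: a bound uniform in $t$.} Let $\varphi(t)=\|t\|^2/(2\sigma)-\psi(t)$. By (\ref{moreau}), $\varphi(t)-\kappa$ is the convex conjugate of $\chi+\|\cdot\|^2/(2\sigma)$ evaluated at $t/\sigma$. So $\varphi$ is convex, and biconjugation gives
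\begin{equation}\label{inverse}
\chi(s)=\kappa+\sup_{t'}\Big\{\psi(t')-\frac{\|t'-s\|^2}{2\sigma}\Big\}.
\end{equation}
Define
\begin{align*}
B(t,h)&=\varphi(t+h)-\varphi(t)-\ip{\nabla\varphi(t)}{h}\\
&=\frac{\|h\|^2}{2\sigma}-\log\int e^{\ip{h}{x-m(t)}}d\mu^t\ \ge0 .
\end{align*}
Taking $s=t-\sigma(m(t)-b)$ and $t'=t+h$ in (\ref{inverse}), we find
\begin{equation}\label{conj}
F(t,m(t)-b)=\kappa+\sup_h\{\ip{b}{h}-B(t,h)\}.
\end{equation}
For a unit vector $u$, Gaussian integration together with (\ref{Fint}) and (\ref{moreau}) gives
\[ \int_\Rs e^{-B(t,ru)}dr=\sqrt{2\pi\sigma}\int e^{\theta\ip{u}{x-m(t)}^2}d\mu^t\le\sqrt{2\pi\sigma}\,e^\kappa . \]
Put $\varrho=\sqrt{2\pi\sigma}\,e^{\kappa+1}$. Since $B(t,ru)$ is nondecreasing for $r\ge0$, the integral on the left is at least $\varrho e^{-B(t,\varrho u)}$. Thus $B(t,\varrho u)\ge1$, and convexity yields
\[ \ip{\nabla\varphi(t+\varrho u)-\nabla\varphi(t)}{u}\ge1/\varrho \]
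for all $t$ and all unit $u$. Summing over consecutive intervals of length $\varrho$ gives $\partial_rB(t,ru)\ge(r-\varrho)_+/\varrho^2$ for $r\ge0$. Hence $B(t,h)\ge(\|h\|-\varrho)_+^2/(2\varrho^2)$, and (\ref{conj}) implies
\begin{equation}\label{unif}
\kappa\le F(t,m(t)-b)\le\kappa+\varrho\|b\|+\tfrac12\varrho^2\|b\|^2\qquad\hbox{for all }t,b\in\Hc .
\end{equation}

{\em Step 3: the signal is Gaussian.} By (\ref{unif}) with $t=0$, $\chi$ is finite and bounded on bounded sets. So $\chi-\chi(0)$ is a cumulant function. By (\ref{moreau}) and (\ref{unif}), Proposition \ref{prop_rigid} applies, with $\kappa-\chi(0)$ in place of $\kappa$. Hence $\mu$ is Gaussian.

The function $\Lambda(\cdot,y)$ is a $\mu$-almost sure limit of continuous linear functionals. So it is jointly Gaussian with $x$ under $\mu$, and $\nu\propto e^{-\Lambda(\cdot,y)}\mu$ is Gaussian. By (\ref{post}), $f_x\propto\exp(\frac12\|Hx\|^2)\nu$, and this density is integrable. For finite $i\le n$, the measure $\nu_i\propto\exp(\frac12\sum_{k\le i}(Hx)_k^2)\nu$ is an integrable quadratic tilt of $\nu$ in finitely many coordinates, so it is Gaussian. If $n<\infty$, then $f_x=\nu_n$. If $n=\infty$, then $\nu_i\to f_x$ in total variation by monotone convergence. In both cases $f_x$ is Gaussian. \qed

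\section{Proof of Theorem \ref{thm_dyn}}

In Steps 1--3, $\theta>0$ is arbitrary and $\sigma=2\theta$. Its value is chosen in Step 5.

\medskip
\textbf{Step 1: forgetting.} This is a standard argument for hidden Markov models \cite{CMR}. Let $I\subset\Zs$ be a finite interval and let $V_k$, $k\in I$, be bounded Borel functions on $A$. Let $\nu_{I,V}$ be the nominal law of $(x_k)_{k\in I}$ tilted by $\exp\sum_kV_k(x_k)$. This is a Markov chain with transition kernels of the form
\[ \frac{p(a,a')h_k(a')\,\omega(da')}{\int p(a,\cdot)h_k\,d\omega}\ \ge\ p_0^2\,\frac{h_k(a')\,\omega(da')}{\int h_k\,d\omega}, \]
with $h_k>0$. The same holds backward in time. Each kernel therefore contracts oscillations by the factor $\rho=1-p_0^2$. Hence the conditional mean of $x_k$ given $x_i$ has oscillation at most $\Delta\rho^{|i-k|}$. In particular $|\mathrm{Cov}(x_i,x_k)|\le\Delta^2\rho^{|i-k|}$, and the covariance matrix of $\nu_{I,V}$ has norm at most
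\[ K=\Delta^2\,\frac{1+\rho}{1-\rho}. \]
Replacing $V_i$ by $V_i'$ leaves the conditional law given $x_i$ unchanged. It changes the law of $x_i$ by at most $\min\{1,\osc(V_i-V_i')\}$ in total variation. Changing one site at a time, we obtain
\begin{equation}\label{forget}
\Big|\int x_k\,d\nu_{I,V}-\int x_k\,d\nu_{I,V'}\Big|\le\Delta\sum_{i\in I}\rho^{|i-k|}\min\{1,\osc(V_i-V'_i)\}.
\end{equation}

Let $m^I(y)$ and $\hat m^I(s)$ be the mean vectors of $\nu_{I,V}$ for, respectively,
\[ V_k(a)=y_ka-\tfrac12a^2,\qquad V_k(a)=s_ka+(\theta-\tfrac12)a^2 . \]
Thus $m^I$ is the Bayes estimator on $I$. If $I\subset I'$, the marginal of $\nu_{I',V}$ on $I$ is $\nu_{I,V'}$, where $V'$ differs from $V$ only on the set $\partial I$ of the two endpoints. By (\ref{forget}),
\[ \sup_y|m_k^I(y)-m_k^{I'}(y)|\le2\Delta\rho^{\dist(k,\partial I)},\qquad k\in I, \]
and likewise for $\hat m$. So the limits $m$ and $\hat m$ as $I\uparrow\Zs$ exist, commute with shifts, and have continuous coordinates. In particular $g^\circ=m_0$ in (\ref{smoother}). Define
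\[ d^I(y)=\hat m^I(y-\sigma m^I(y))-m^I(y),\qquad d(y)=\hat m(y-\sigma m(y))-m(y). \]
Each $d_k$ is bounded and continuous. Using (\ref{forget}) once more,
\begin{equation}\label{dconv}
\sup_y|d^I_k(y)-d_k(y)|\to0\qquad\hbox{as }\dist(k,\partial I)\to\infty,\ k\in I.
\end{equation}

\textbf{Step 2: $d_0$ is not identically zero.} Otherwise $d=0$, by shift equivariance. Take weak limit points $\mu$ and $\nu$ on $A^\Zs$, as $I\uparrow\Zs$, of the measures which define $m^I(0)$ and $\hat m^I(-\sigma m(0))$. Both have mean $m(0)$, since $d(0)=0$. For finitely supported $t$ let $X(t)=\sum_kt_k(x_k-m_k(0))$, and put
\[ \psi(t)=\log\Es_\mu e^{X(t)},\qquad\chi(t)=\log\Es_\nu e^{X(t)} . \]
Tilting by $e^{X(t)}$ commutes with weak limits. Hence the Hessians of $\psi$ and $\chi$ have norm at most $K$, and
\begin{equation}\label{grad}
\partial_k\psi(t)=m_k(t)-m_k(0),\qquad\partial_k\chi(s)=\hat m_k(s-\sigma m(0))-m_k(0).
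\end{equation}
Under either measure, $\Es X(t)^2\le K\|t\|^2$ and $1\le\Es e^{X(t)}\le e^{K\|t\|^2/2}$. The first bound extends $X$ to $\ell^2(\Zs)$ by mean square limits. The second, applied to $2t$, makes the exponentials uniformly integrable on bounded sets of $t$. Thus $\psi$ and $\chi$ extend to cumulant functions on $\ell^2(\Zs)$. The Hessian bound and (\ref{grad}) persist by continuity.

By (\ref{grad}), the equation $d(t)=0$ reads $\nabla\chi(t-\sigma\nabla\psi(t))=\nabla\psi(t)$. So both partial gradients of the function $F$ in (\ref{defF}) vanish at $(t,\nabla\psi(t))$. It follows that $F(t,\nabla\psi(t))$ is a constant $\kappa$, and that
\[ F(t,a)\le\kappa+\tfrac12\sigma(1+\sigma K)\|a-\nabla\psi(t)\|^2 . \]
By Proposition \ref{prop_rigid}, $x_0$ is Gaussian under $\mu$. Being bounded, it is constant. However, under the measure defining $m^I(0)$, the conditional density of $x_0$ given the other coordinates is proportional to $p(x_{-1},a)p(a,x_1)e^{-a^2/2}$. By (\ref{doeblin}) this density is bounded below, uniformly in $I$. So the law of $x_0$ under $\mu$ dominates a positive multiple of $\omega$. This contradicts $\Delta>0$.

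\medskip
\textbf{Step 3: an exponential gain.} By Step 2, continuity and (\ref{dconv}), there are $y^\star\in\Rs^\Zs$, $\varepsilon>0$ and an integer $r\ge1$ with the following property. If $[k-r,k+r]\subset I$, then $|d_k^I(y)|\ge\varepsilon$ on the event
\[ E_k=\{|y_{k+i}-y^\star_i|\le1/r\ \hbox{ for }|i|\le r\}. \]
From now on $I=[1,N]$, and $Z_\theta$ and $R_{Nc}$ refer to the nominal law $f_N$. Define
\[ g^N=m^I+\alpha d^I,\qquad\alpha=(1+\sigma K)^{-1}. \]
The function $\Phi_y(a)=\log\Es_{f_N}[e^{\theta\|x-a\|^2}\mid y]$, $a\in\Rs^N$, has gradient $\sigma(a-\hat m^I(y-\sigma a))$. Its Hessian has norm at most $\sigma/\alpha$. The gradient at $m^I(y)$ is $-\sigma d^I(y)$, so
\[ \Phi_y(g^N(y))\le\Phi_y(m^I(y))-\theta\alpha\|d^I(y)\|^2 . \]
With $\hat f\propto\exp(\theta\|x-m^I(y)\|^2)f_N$, this gives
\begin{equation}\label{ratio}
Z_\theta(g^N)\le Z_\theta(m^I)\;\Es_{\hat f}\exp\big(-\theta\alpha\|d^I(y)\|^2\big).
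\end{equation}

Condition on $x$ and on the observations outside a window $[k-r,k+r]\subset I$. Under $f_N$, the event $E_k$ has conditional probability at least some $q_0>0$ independent of $N$ and $k$, because $A$ is bounded. By (\ref{forget}), changing $y$ inside the window changes $\|x-m^I(y)\|^2$ by at most $2(2r+1)K$. So under $\hat f$ the conditional probability is at least $q=q_0e^{-2\theta(2r+1)K}$. Conditioning successively on $\lfloor N/(2r+1)\rfloor$ disjoint windows, we bound the expectation in (\ref{ratio}) by
\[ \big(1-q(1-e^{-\theta\alpha\varepsilon^2})\big)^{\lfloor N/(2r+1)\rfloor}. \]
Hence there is $\gamma>0$, depending on $\theta$, such that
\begin{equation}\label{gain}
\log Z_\theta(g^N)\le\log Z_\theta(m^I)-\gamma N\qquad\hbox{for all large }N.
\end{equation}

\textbf{Step 4: from finite records to stationary laws.} Let $h$ be a bounded noncausal filter. Let $h^N$ be estimators on $[1,N]$ with uniformly bounded coordinates, such that $\sum_{k=1}^N\sup_y|h^N_k(y)-h_k(y)|=o(N)$. We claim that
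\begin{equation}\label{transfer}
\lim_{N\to\infty}\frac1NR_{Nc}(h^N)=\bar R_c(h).
\end{equation}
The total squared errors of $h^N$ and $h$ on $[1,N]$ differ by $o(N)$, uniformly in $x\in A^\Zs$ and $y$. Let $\tilde f$ be stationary with $\Sc(\tilde f\|f)\le c$, and let $c'>c$. Then $\Dc(\tilde f_N\|f_N)\le Nc'$ for large $N$. By Proposition \ref{prop_dual},
\[ N\,\Es_{\tilde f}|x_0-h(y)|^2\le(c'/c)R_{Nc}(h^N)+o(N). \]
So the lower limit in (\ref{transfer}) is at least $\bar R_c(h)$.

Conversely, take a law on $N$ samples with divergence at most $Nc$ from $f_N$. Concatenate independent copies of it and shift the origin uniformly over $N$ positions. This gives a stationary law $\tilde f$. By (\ref{doeblin}), the nominal law of $M$ consecutive blocks dominates $p_0^{M}f_N^{\otimes M}$. Since divergence is convex and decreases under marginalization,
\[ \Sc(\tilde f\|f)\le c_N:=c+N^{-1}\log(1/p_0). \]
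Mixing with $f$ gives $\bar R_{c_N}(h)\le(c_N/c)\bar R_c(h)$. Thus $N^{-1}R_{Nc}(h^N)\le(c_N/c)\bar R_c(h)+o(1)$, and (\ref{transfer}) follows.

By Step 1, (\ref{transfer}) applies to the pairs $(m^I,g^\circ)$ and $(g^N,m_0+\alpha d_0)$.

\medskip
\textbf{Step 5: choice of $\theta$.} Let $\theta_N$ attain the infimum (\ref{dual}) for $R_{Nc}(m^I)$. If it is not attained, put $\theta_N=\infty$; then $R_{Nc}(m^I)$ is the essential supremum of the squared error. Since $R_{Nc}(m^I)\le N\Delta^2$ and $Z_\theta\ge1$, we have $\theta_N\ge c/\Delta^2$. Pass to a subsequence along which $\theta_N\to\theta\in(0,\infty]$.

\smallskip
{\em Case $\theta<\infty$.} We have $|\log Z_{\theta_N}(m^I)-\log Z_\theta(m^I)|\le|\theta_N-\theta|N\Delta^2$. Therefore, by (\ref{dual}) and (\ref{gain}) for this $\theta$,
\[ R_{Nc}(g^N)\le\frac{Nc+\log Z_\theta(m^I)-\gamma N}{\theta}=R_{Nc}(m^I)-\frac{\gamma N}{\theta}+o(N). \]
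By (\ref{transfer}), the filter $g=m_0+\alpha d_0$ satisfies $\bar R_c(g)\le\bar R_c(g^\circ)-\gamma/\theta$.

\smallskip
{\em Case $\theta=\infty$.} Given $y$ and the other signal values, the law of $x_k$ is at most $p_0^{-4}$ times the probability measure proportional to $e^{y_ka-a^2/2}\omega(da)$. The latter concentrates at $\max A$ as $y_k\to\infty$. So there is $b$, independent of $N$, such that $y_k\ge b$ implies $m^I_k(y)\ge\max A-\Delta/8$. The event
\[ \{x_k\le\min A+\Delta/8\ \hbox{ and }\ y_k\ge b,\quad k=1,\dots,N\} \]
has nominal probability at least $e^{-CN}$ for some constant $C$, by (\ref{doeblin}). On this event the squared error of $m^I$ is at least $9N\Delta^2/16$. Hence $N^{-1}R_{Nc}(m^I)\ge9\Delta^2/16-C/\theta_N$, and (\ref{transfer}) gives $\bar R_c(g^\circ)\ge9\Delta^2/16$. The constant filter $g=(\min A+\max A)/2$ has $\bar R_c(g)\le\Delta^2/4$, which is smaller. \qed

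\section{Proof of Theorem \ref{thm_four}}

Let $g$ be any estimator and let $\ell=\|x-g(y)\|^2$. Since $g^\circ(y)-g(y)=\Es_f[x-g(y)\mid y]$, Jensen's inequality gives
\[ \|x-g^\circ(y)\|^2\le2\ell+2\Es_f[\ell\mid y]. \]
Given $\tilde f\in\Bc$, let $f'$ have the same $y$-marginal as $\tilde f$ and the nominal conditional law of $x$ given $y$. By the chain rule, $\Dc(f'\|f)\le\Dc(\tilde f\|f)\le c$. Therefore
\[ \Es_{\tilde f}\|x-g^\circ(y)\|^2\le2\Es_{\tilde f}\ell+2\Es_{f'}\ell\le4R_c(g), \]
which proves the first assertion.

For the binary signal let $E=\{x=a,\ y\le-1\}$. Then $\log(1/f(E))\sim a^2/2$ as $a\to\infty$. For large $a$ put $\varepsilon=c/\log(1/f(E))<1$. By convexity, $(1-\varepsilon)f+\varepsilon f(\cdot\mid E)\in\Bc$. On $E$ the error of $g^\circ(y)=a\tanh(ay)$ is at least $a(1+\tanh a)$. Thus
\begin{equation}\label{low}
\liminf_{a\to\infty}R_c(g^\circ)\ge\lim_{a\to\infty}\varepsilon a^2(1+\tanh a)^2=8c .
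\end{equation}

Next fix $\beta\in(0,1)$, and let $g(y)$ be the point of $[-a,a]$ nearest to $y/(1-\beta)$. Its error is zero if $|v|\le\beta a$, and its absolute value never exceeds $|v|/(1-\beta)$. For $\theta<(1-\beta)^2/2$, dominated convergence gives $Z_\theta(g)\to1$ as $a\to\infty$. By (\ref{dual}), $\limsup_{a\to\infty}R_c^\star\le c/\theta$. Letting $\beta\to0$ and $\theta\to1/2$, we obtain
\begin{equation}\label{up}
\limsup_{a\to\infty}R_c^\star\le2c .
\end{equation}
Both limits follow from (\ref{low}), (\ref{up}) and $R_c(g^\circ)\le4R_c^\star$. \qed

\end{document}
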